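# When Safety Makes Inertia Free: Optimal-Time Trajectory Planning with a Braking Margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fastest rest-to-rest motion of a point mass whose speed and acceleration are bounded in the Euclidean norm by $v$ and $a$. While moving at speed $u$, the point must keep a distance $\delta(u)$ from the obstacles. We ask how fast $\delta$ must grow before the acceleration bound stops mattering. If the obstacles move at speed at most $w$, the exact threshold is $a\,\delta'(u)\ge u+w$: the margin must grow at least as fast as the stopping distance. Under this condition, in every dimension, the problem is equivalent to one with a speed limit and no acceleration bound. Otherwise the equivalence fails for a single half-plane obstacle. We then consider fixed polygonal obstacles in the plane and the Donald–Xavier margin $c_0+c_1u$, with $c_0>0$ and $ac_1\ge v$. Here we compute a trajectory within a factor $1+\epsilon$ of optimal, in implicit form, in time polynomial in the input length and $\log(1/\epsilon)$. It keeps the full margin and meets its endpoints exactly. Earlier schemes are polynomial in $1/\epsilon$ and give up part of the margin.

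## 1 Introduction

Donald and Xavier [DX1] plan minimum-time motions for a point mass under three constraints: a speed bound, an acceleration bound, and a safety margin $c_0+c_1u$ that widens with the speed $u$. The acceleration bound forces their search into phase space. The coefficient $c_1$ appears in their analysis as a further expense, since a larger $c_1$ calls for a finer grid.

Yet the margin and the acceleration bound are related. A robot that must slow down near obstacles has less need to brake or swerve sharply. This suggests three questions.

**Questions**

- Can the safety margin make the acceleration bound redundant for time-optimal motion?
- For exactly which margins does this happen?
- Is planning easier when it does?

For Euclidean bounds and rest-to-rest motion, the first question has a positive answer, and the threshold is the stopping distance. Such a margin is commonly imposed so that the robot can stop in an emergency. We show that it also pays for all the steering that a fastest motion needs. The only trace of inertia is that the speed is at most $at$ at time $t$ after the start, and likewise before the end.

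For an affine margin and fixed polygons in the plane, the resulting problem has nonpositive curvature. We use this to compute the optimal time to any number of bits in polynomial time.

## 2 Kinodynamic Motion Planning with a Margin

Norms are Euclidean unless stated otherwise. Fix $a,v>0$, $w\ge0$, and distinct points $s,g\in\mathbb R^d$. At time $t$ the obstacles form a nonempty closed set, and the *clearance* $\rho(x,t)$ is the distance from $x$ to that set. We assume $|\rho(x,t)-\rho(x,t')|\le w|t-t'|$. For fixed obstacles we take $w=0$ and omit $t$.

A *margin* is a $C^1$ function $\delta$ on $[0,v]$ with $\delta(0)>0$ and $\delta'>0$ on $(0,v]$. A *solution of duration $T$* is a $C^1$ curve $x:[0,T]\to\mathbb R^d$ from $s$ to $g$ such that

- $\dot x$ is $a$-Lipschitz, $|\dot x|\le v$, and $\dot x(0)=\dot x(T)=0$;
- $\rho(x(t),t)\ge\delta(|\dot x(t)|)$ whenever $\dot x(t)\ne0$.

Exempting a robot at rest is the convention of *passive safety* [MGP]. For fixed obstacles and $\rho(s)\ge\delta(0)$ the exemption has no effect, and $\delta(u)=c_0+c_1u$ gives the $\delta_v$-safety of [DX1]. Let $T^*$ be the least duration of a solution. It is attained when finite, by the Arzelà–Ascoli theorem.

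Let $\varphi$ be the inverse of $\delta$, extended by $0$ below $\delta(0)$ and by $v$ above $\delta(v)$. Put $f=\varphi\circ\rho$. The margin and the speed bound together say that $|\dot x|\le f(x,t)$.

For a function $F\ge0$, an *$F$-curve* is a Lipschitz curve $z$ with $|\dot z|\le F(z,t)$ almost everywhere. It may change velocity instantaneously. Every solution of duration $T$ is an $F_T$-curve, where
$$F_T(x,t)=\min\{f(x,t),\ at,\ a(T-t)\}\qquad(0\le t\le T).$$

We say that the *braking condition* holds if
$$a\,\delta'(u)\ge u+w\qquad(0\le u\le v).\tag{1}$$
Equality gives $\delta(u)=c_0+u^2/2a+wu/a$. Apart from $c_0$, this is the robot's braking distance plus the distance an obstacle can cover while it brakes. For $\delta(u)=c_0+c_1u$, the condition reads $ac_1\ge v+w$.

### 2.1 Statement of Results

Write $r_s(x)=\sqrt{2a|x-s|}$ and $r_g(x)=\sqrt{2a|x-g|}$. For fixed obstacles, let $\tilde f=\min\{f,r_s,r_g\}$.

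**Theorem 1.** *Assume (1), in any dimension.*

*(a) A solution of duration $T$ exists if and only if there is an $F_T$-curve on $[0,T]$ from $s$ to $g$.*

*(b) If the obstacles are fixed, then*
$$T^*=\inf_\gamma\int_\gamma\frac{d\ell}{\tilde f},$$
*where $\gamma$ ranges over rectifiable paths from $s$ to $g$.*

**Theorem 2.** *Suppose (1) fails at some speed. Then there is a planar instance, whose only obstacle is a half-plane moving at speed at most $w$, with the following property. For some $T$, an $F_T$-curve joins $s$ to $g$, but no solution has duration at most $T$.*

**Theorem 3.** *Let the free space be a fixed, bounded polygonal region in the plane with $n$ vertices. Let $\delta(u)=c_0+c_1u$, with $c_0>0$ and $ac_1\ge v$. Suppose all input numbers are rationals of at most $L$ bits, and let $0<\epsilon\le1$. In time polynomial in $n$, $L$ and $\log(1/\epsilon)$, one can either report that there is no solution or compute a solution of duration at most $(1+\epsilon)T^*$.*

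Time is counted in bit operations. The computed acceleration is piecewise constant, possibly with exponentially many steps. It is therefore returned *implicitly*: as a description of polynomial size, from which the state and acceleration at any rational time can be computed exactly in polynomial time.

**Corollary 4.** *In a bounded polygonal region as above, a path between two interior points that minimizes $\int d\ell/\rho$ to within a factor $1+\epsilon$ can be computed, implicitly, in time polynomial in $n$, $L$ and $\log(1/\epsilon)$.*

### 2.2 Review of Previous Work

The grid method of [DX1, DXCR] bounds speed and acceleration in the $\infty$-norm. Its dependence on $\epsilon$ was reduced from $(1/\epsilon)^{6d}$ to $(1/\epsilon)^{3d}$ in [DX2]. Euclidean bounds were treated by Reif and Tate [RT] and by Reif and Wang [RW], whose exponent is $4d-2$. These schemes deliver less clearance than the solution they compete with. On the other hand, they allow nonzero end velocities and $d=3$, and they do not need (1), so Theorem 3 does not subsume them. Canny, Rege and Reif [CRR] solve the planar $\infty$-norm problem exactly, without a margin, in exponential time.

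Stopping-distance margins are standard in collision avoidance [FBT, MGP]. Fast marching with a clearance-dependent speed is used in practice to produce smooth paths [VGGM]. The identity (2) below is classical ray optics. Martin [Mar] proved that geodesics of the quasihyperbolic metric $d\ell/\rho$ have Lipschitz tangents, and our Inertia Lemma is a time-dependent relative of his theorem. We have not found the exact equivalence of Theorem 1, or its threshold, in the literature.

The problem in Corollary 4 was studied by Wein, van den Berg and Halperin [WBH]. The best published bound we know is $O(n^2\epsilon^{-2}\log(n/\epsilon))$, due to Agarwal, Fox and Salzman [AFS], who leave open whether the problem is NP-hard. Corollary 4 shows that polynomially many bits of the optimum can be found in polynomial time. It does not decide exact comparisons.

From [WBH, AFS] we borrow the refined Voronoi diagram and the observation that its edges are geodesics. The link between subharmonic densities and nonpositive curvature is due to Reshetnyak; see [LW, HM]. Propagating intervals to obtain a logarithmic dependence on precision goes back to Mitchell and Papadimitriou [MP]. Our count of intervals follows an idea of Chen and Han [CH], and our search uses the monotonicity of [AKMSW]. The final slowing-down step is the time scaling of [Hol, DX1].

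## 3 Description of the Approach

### 3.1 The Basic Idea

Let $f$ be positive, $C^1$ and independent of time, and let $x$ be a fastest $f$-curve. Its *slowness vector* $p=\dot x/f^2$ has length $1/f$ and satisfies the Euler–Lagrange equation $\dot p=-\nabla f/f$. The velocity is the inversion $\dot x=p/|p|^2$. The derivative of inversion is $|p|^{-2}$ times a reflection, so
$$|\ddot x|=f\,|\nabla f|.\tag{2}$$
Thus the magnitude of the acceleration does not depend on the direction of travel. A fastest curve turns just as hard while passing a wall as it would brake while heading straight at it. For $f=\varphi\circ\rho$, the right side of (2) is at most $u/\delta'(u)$. This explains (1) when $w=0$.

### 3.2 The Planar Algorithm

We cut the free space into $O(n)$ *cells* along segments that run from the medial axis straight toward the nearest obstacles. These segments are the *portals*. The travel time across a cell is a convex function of the entry and exit points. Hence the best motion through a given sequence of portals is found by convex programming.

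There are exponentially many such sequences. To choose among them, we divide each portal into intervals, each labeled by a sequence that is nearly best there. We then advance these intervals one cell at a time. Finally, we sample the best curve found and fit a quadratic spline to the samples.

## 4 Outline of the Proof

Full proofs are in Appendix A.

### 4.1 Removing Inertia

Call a continuous function $F:\mathbb R^d\times\mathbb R\to[0,v]$ *gentle* if, on the set where it is positive, it is locally Lipschitz and satisfies
$$|\partial_tF|+F\,|\nabla F|\le a\quad\text{almost everywhere.}$$

**The Inertia Lemma:** *If $F$ is gentle, then for every $F$-curve there is another, on the same time interval and with the same endpoints, whose velocity is $a$-Lipschitz.*

Under (1), both $F_T$ and $\tilde f$ are gentle. They vanish at the two ends of the motion, which enforces rest there.

### 4.2 Starting and Stopping

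The *dash* to $x$ is the straight motion from rest at $s$ with acceleration $a$. It arrives at time $r_s(x)/a$ with speed $r_s(x)$. A *brake* is a dash from $g$, run backward. The Dash Lemma (A.2) converts an $F_T$-curve into an $\tilde f$-curve that begins with a dash and ends with a brake. This gives Theorem 1(b).

### 4.3 Bounding the Number of Intervals

For the affine margin in the plane, $-\log f$ is subharmonic. Cells therefore have nonpositive curvature, which supplies the convexity. Fastest paths across a cell can be uncrossed, so labeled intervals keep their order as they advance. The Window Lemma (A.8) shows that their number grows by only $O(n)$ per step.

### 4.4 From a Fast Curve to a Solution

The computed curve may have small corners. Because it is nearly optimal, however, each short part of it lies very close to a curve supplied by the Inertia Lemma. The Smoothing Lemma (A.9) turns this into a bound on its second differences.

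## 5 Examples

We have not implemented the algorithm. Two examples show the scope of Theorem 1.

*The braking distance.* Take fixed obstacles and $\delta(u)=c_0+u^2/2a$. Let $Q$ consist of $s$, $g$ and the closed $c_0$-neighborhood of the obstacles. Then
$$\tilde f(x)=\min\{v,\sqrt{2a\,\mathrm{dist}(x,Q)}\}.$$
The start and goal act as two more obstacles. Where a straight wall determines $\tilde f$, fastest motions follow Bernoulli's cycloids.

*The $\infty$-norm.* If the bounds use the $\infty$-norm, no affine margin gives Theorem 1(a). Let the obstacle be the lower half-plane, fix $T$, and let $s=(0,y_0)$. Define a height $Y(t)$ by $Y(0)=y_0$, by $\dot Y=F_T(Y,t)$ up to time $T/2$, and by $Y(T-t)=Y(t)$. Take $y_0-c_0>0$ so small that $f(Y(T/2))<\min\{v,aT/2\}$, and put $g=(\int_0^TF_T(Y,t)\,dt,\ y_0)$.

An $F_T$-curve reaches $g$ by following the height $Y$ at full horizontal speed. No $F_T$-curve from $s$ to $g$ can rise above $Y$. To cover the horizontal distance, it must therefore have height exactly $Y$ near time $T/2$. But $Y$ has a corner there, so no solution has duration $T$.

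## 6 Conclusions

For Euclidean bounds, a margin that grows like the stopping distance reduces rest-to-rest planning to a first-order problem, and no slower growth does so in general. Several questions remain.

1. Does Theorem 3 hold in three dimensions? Both the curvature argument and the uncrossing argument are planar.
2. What is the complexity of the planar problem when $ac_1$ is slightly less than $v$?
3. Can prescribed nonzero end velocities be handled?
4. We have not optimized the degree of the polynomial in Theorem 3. How small can it be made?

## A Proofs

### A.1 The Threshold

**Lemma A.1 (The Inertia Lemma).** *Let $F$ be gentle, and let $z$ be an $F$-curve on $[0,T]$. There is a $C^1$ curve $x$ on $[0,T]$ with the same endpoints, such that $|\dot x|\le F(x,t)$ everywhere and $\dot x$ is $a$-Lipschitz.*

*Proof:* Assume the endpoints differ; otherwise take $x$ constant. Fix $\eta>0$. The function $G=\max\{F,\eta\}$ satisfies $|\partial_tG|+G|\nabla G|\le a$ almost everywhere, so it is $\Lambda$-Lipschitz with $\Lambda=a+a/\eta$.

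Mollify $G$ at radius $r$ and add $\Lambda r$, obtaining a smooth function $H\ge G$. The value of $H$ at a point exceeds every value of $G$ within distance $r$ by at most $3\Lambda r$. Averaging the inequality for $G$ therefore gives $|\partial_tH|+H|\nabla H|\le a+3\Lambda^2r$. For small $r$,
$$F\le H\le F+2\eta,\qquad |\partial_tH|+H|\nabla H|\le a+\eta.$$

Let $\lambda$ be the least number for which a $\lambda H$-curve $x$ joins the endpoints on $[0,T]$. It exists by compactness, and $0<\lambda\le1$. Apply the maximum principle [PBGM] to the system
$$\dot x=\lambda H(x,t)\,\omega,\qquad\dot\lambda=0,\qquad|\omega|\le1,$$
with cost $\lambda(T)$. It gives multipliers $(\lambda_0,p,q)$, not all zero, such that $\omega$ maximizes $p\cdot\omega$ and
$$\dot p=-\lambda(p\cdot\omega)\nabla H,\qquad \dot q=-H\,p\cdot\omega,\qquad q(0)=0,\qquad q(T)=-\lambda_0.$$
If $p$ vanished at one time, it would vanish identically, and so would $q$ and $\lambda_0$. Hence $\omega=p/|p|$. It follows that $\dot\omega=-\lambda\nabla^\perp H$, where $\nabla^\perp H$ is the part of $\nabla H$ orthogonal to $\omega$. Differentiating $\dot x$,
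$$\ddot x=\lambda(\partial_tH)\,\omega+\lambda^2H\big[(\nabla H\cdot\omega)\,\omega-\nabla^\perp H\big].$$
The bracket has norm $|\nabla H|$, so $|\ddot x|\le a+\eta$. Let $\eta\to0$ and take a subsequence that converges in $C^1$. □

Assume (1). Where $0<\varphi<v$ we have $\varphi'\le a/(\varphi+w)$. Hence $|\partial_tf|+f|\nabla f|\le\varphi'\cdot(w+\varphi)\le a$, and $f$ is gentle.

Almost everywhere, the derivative of a minimum is the derivative of a function attaining it. So $F_T$, extended by zero outside $[0,T]$, is gentle. For fixed obstacles, $f^2$, $r_s^2$ and $r_g^2$ are $2a$-Lipschitz, and $\tilde f$ is gentle too.

**Lemma A.2 (The Dash Lemma).** *Assume (1) and fixed obstacles. Let $z$ be an $F_T$-curve from $s$ to $g$. Let $t_1$ be the last time at which $r_s\le\min\{f,r_g\}$ at $z(t)$. Let $t_2$ be the first time $t\ge t_1$ at which $r_g\le\min\{f,r_s\}$. Replace $z$ on $[0,t_1]$ by the dash to $z(t_1)$, and on $[t_2,T]$ by the brake from $z(t_2)$. Then the result is an $\tilde f$-curve, and neither replacement increases the time.*

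*Proof:* On $(t_1,t_2)$ we have $f<\min\{r_s,r_g\}$, so $\tilde f=f$ there.

Let $x_1=z(t_1)$ and $m=\min\{f,r_g\}$. For $y$ on the segment $sx_1$,
$$r_s(y)^2=r_s(x_1)^2-2a|x_1-y|\le m(x_1)^2-2a|x_1-y|\le m(y)^2.$$
Thus the dash moves at speed $\tilde f$. Since $|\dot z|\le at$, we have $|x_1-s|\le at_1^2/2$, so the dash takes time at most $t_1$. The brake is symmetric. □

**Proof of Theorem 1.** Every solution is an $F_T$-curve. Conversely, Lemma A.1 turns an $F_T$-curve into a solution, because $F_T$ vanishes at times $0$ and $T$. This proves (a).

The infimum in (b) is the infimum of the durations of $\tilde f$-curves from $s$ to $g$. By Lemma A.2 it is at most $T^*$. Since $\tilde f\le f$ and $\tilde f(s)=\tilde f(g)=0$, Lemma A.1 turns every such curve into a solution of the same duration. □

**Proof of Theorem 2.** By continuity, (1) fails at some $u\in(0,v)$. A solution can be prolonged by waiting at $g$, so it suffices to exclude duration exactly $T$.

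*Case $w>0$.* Let $s=0$, $t_0=u/a$ and $T=3t_0$. The obstacle is $\{x_1\ge X(t)\}$, where $X(t_0)=at_0^2/2+\delta(u)$. We take $\dot X=-w$ until time $t_0+h$, for a small $h>0$, and $\dot X=w$ afterward. The function $F_T$ depends only on $x_1$ and $t$. Let $y$ solve $\dot y=F_T(y,t)$ with $y(0)=0$, and put $g=(y(T),0)$.

Up to time $t_0$ we have $\dot y=at$. On $(t_0,t_0+h)$ we have $\dot y=f$, and therefore
$$\ddot y=-(\dot y+w)/\delta'(\dot y)<-a.$$
Afterward the clearance satisfies $\dot\rho\ge w-\varphi(\rho)$, so $f$ stays bounded away from zero along $y$. Hence $F_T$ is $\Lambda$-Lipschitz in position near the graph of $y$, for some $\Lambda$.

Let $y-\Delta$ be the first coordinate of any $F_T$-curve from $s$ to $g$. Then $\Delta(0)=\Delta(T)=0$, and $\dot\Delta\ge-\Lambda|\Delta|$ wherever $|\Delta|$ is small. So $\Delta$ can neither become negative nor return to zero from a positive value. Thus $\Delta\equiv0$, and the curve violates the acceleration bound.

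*Case $w=0$.* The obstacle is the lower half-plane. Let $s=(0,\delta(u))$ and $g=(D,\delta(u))$, where $D=(u+\xi)^2/a$ and $\xi>0$ is small. Let $T$ be least such that an $F_T$-curve joins $s$ to $g$. Then
$$2(u+\xi)/a\le T\le D/u+u/a,$$
where the upper bound comes from straight motion at top speed $u$.

Suppose $x$ is a solution of duration $T$. Each half of $x$ has length at most $aT^2/8$, which differs from $D/2$ by $o(1)$ as $\xi\to0$. So $x(T/2)$ approaches the midpoint of $sg$. For small $\xi$, the value $u'=f(x(T/2))$ therefore satisfies $0<u'<v$ and $a\delta'(u')<u'$.

If $|\dot x(T/2)|=aT/2$, then $x$ is a dash and a brake along one line. Its top speed exceeds $u$, although $f=u$ on that line. This is impossible.

Hence $|\dot x(T/2)|\le aT/2-\zeta$ for some $\zeta>0$. By the acceleration bound, $|\dot x|\le at-\zeta$ after time $T/2$, and $|\dot x|\le a(T-t)-\zeta$ before it. Let $J$ be a short interval around $T/2$. Suppose we could replace $x$ on $J$ by a slightly faster $f$-curve with speed at most $aT/2-\zeta/2$. The slack just found would make the result an $F_{T'}$-curve with $T'<T$, a contradiction.

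If $|\dot x(T/2)|<u'$, speeding up $x$ on $J$ gives such a replacement. So $|\dot x(T/2)|=u'$, and every $f$-curve near $x(T/2)$ obeys the required speed bound. Consequently $x$ is a fastest $f$-curve on $J$. By (2), $|\ddot x(T/2)|=u'/\delta'(u')>a$, a contradiction. □

### A.2 The Plane

From here on the hypotheses of Theorem 3 hold, so
$$f=\min\{v,(\rho-c_0)/c_1\}\quad\text{where }\rho>c_0.$$
Along any $f$-curve,
$$\Big|\frac{d}{dt}f(z(t))\Big|\le f/c_1\le a.\tag{3}$$
In particular $f$ cannot reach or leave zero. We may thus assume $\rho(s),\rho(g)>c_0$, since otherwise there is no solution.

We write $K$ for a number $2^{O(L)}$ that may grow from one occurrence to the next. Every nonzero algebraic quantity of bounded degree determined by $O(1)$ input numbers has modulus in $[1/K,K]$. Also $n\le K$.

We use three known tools.

**(T1)** A metric $d\ell/F$, with $F$ positive and continuous and $-\log F$ subharmonic, is locally CAT(0) [LW, Theorem 8.1]. A geodesic closed disc whose interior is locally CAT(0) is CAT(0), provided that its interior, with the induced metric, is a length space [LW, Theorem 1.3]. The proviso holds for our discs, because their boundaries are piecewise algebraic and paths can be pushed inside at arbitrarily small cost. In a CAT(0) space, geodesics are unique, local geodesics are geodesics, and the distance between points of two geodesics is jointly convex in their arclength parameters [BH, Part II].

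**(T2)** First-order sentences over the reals with $O(1)$ variables can be decided in time polynomial in their length and degree [Ren].

**(T3)** Let a convex $K$-Lipschitz function on $[0,1]^k$ be computable to any precision in polynomial time. Then it can be minimized to within $2^{-b}$ in time polynomial in $k$, $L$ and $b$. This is the ellipsoid method applied to the epigraph [GLS, §4.3].

For an obstacle point $q$ and $r=|x-q|>c_0$,
$$\Delta\big(-\log(r-c_0)\big)=\frac{c_0}{r(r-c_0)^2}>0.$$
Taking suprema shows that $-\log f$ is subharmonic where $f>0$. The functions $\log r_s$ and $\log r_g$ are harmonic away from $s$ and $g$. So $-\log\tilde f$ is also subharmonic where $\tilde f>0$.

Let $A_s=\{r_s\le f\}$ and $\Sigma_s=\{r_s=f\}$, and define $A_g$ and $\Sigma_g$ likewise. A *half-width* is half the distance between two vertices, between a vertex and the line of an edge, or between the lines of two parallel edges.

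**Lemma A.3 (The shape of an optimum).**

*(a) $\Sigma_s$ is a Jordan curve, met once by each ray from $s$, and it bounds $A_s$. On $A_s$ we have $f\ge f(s)/\sqrt2$. The same holds for $g$.*

*(b) A dash to $x\in\Sigma_s$, followed by any $f$-curve to $y\in\Sigma_g$ and the brake from $y$, is an $F_T$-curve, where $T$ is its total duration.*

*(c) If the midpoint of $sg$ lies in $A_s$, the straight dash and brake is optimal. Otherwise every optimal solution has the form in (b), and its middle part is a fastest $f$-curve that meets $A_s\cup A_g$ only at its ends.*

*(d) On a fastest $f$-curve of class $C^1$, every interior local minimum of the clearance with value in $(c_0,\delta(v))$ is a half-width.*

*Proof:* (a) Along a ray from $s$, the derivative of $r_s^2-f^2$ is positive almost everywhere. Indeed $|\nabla f^2|\le2f/c_1<2a$ where $f<v$, and the derivative of $f$ vanishes almost everywhere where $f=v$. For $x\in A_s$ we have $f(s)^2\le f(x)^2+2a|x-s|\le2f(x)^2$.

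(b) The dash lies in $A_s$, so it obeys the limit $f$. It ends at time $f(x)/a$. By (3), $f\le at$ along the middle part, and symmetrically $f\le a(T-t)$. Applying these bounds at the two junctions shows that the dash ends by time $T/2$ and that the brake begins no earlier.

(c) If the midpoint lies in $A_s$, it lies in $A_g$ too. The straight motion is then safe, and it is optimal even without obstacles.

Otherwise, apply Lemma A.2 to an optimal solution. No time can be saved, so the solution already consists of a dash, a middle part and a brake. If $t_1=t_2$, continuity of the velocity makes it straight, with the midpoint in $A_s$. Hence $t_1<t_2$. On $(t_1,t_2)$ we have $f<\min\{r_s,r_g\}$, and the two junctions lie on $\Sigma_s$ and $\Sigma_g$. The middle part is fastest by (b) and Theorem 1.

(d) At such a minimum $x_0$, the velocity is nonzero. It is orthogonal to $x_0-q$ for every nearest obstacle point $q$. If there are two such points, they lie in opposite directions, and $\rho(x_0)$ is a half-width.

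If there is only one, then $\rho$ is $C^1$ near $x_0$, since the obstacles are polygonal. The Euler–Lagrange equation shows that the curve bends toward $q$ with curvature $1/(\rho-c_0)>1/\rho$. It therefore enters the open disc of radius $\rho(x_0)$ about $q$, which contradicts minimality. □

By (a), (c) and (d), we can fix a rational $\mu<c_1v$, with $\mu\ge1/K$, such that the clearance exceeds $c_0+\mu$ on $A_s$, on $A_g$, and along every optimal solution.

**The cells.** The medial axis consists of $O(n)$ straight or parabolic arcs. Each arc is equidistant from two *sites*, which are vertices or edges. A *spoke* joins a point of the medial axis to one of its nearest obstacle points. Every free point lies on a spoke.

Subdivide the arcs at their minima of clearance, and where the clearance crosses $c_0+\mu$ or $\delta(v)$. Subdivide also at the end of one spoke through $s$ and of one spoke through $g$. Discard the arcs whose clearance never exceeds $c_0+\mu$.

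For each remaining arc $\Gamma$, the *cell* $C$ is the union of its spokes to its two sites, truncated to $\rho\ge c_0+\mu$. It is a closed disc. Its boundary consists of two *floor* arcs, on which $\rho=c_0+\mu$, and at most four nondegenerate truncated spokes, its *portals*. Each portal borders exactly two cells. The whole decomposition can be computed in polynomial time.

If $\rho\le\delta(v)$ on $\Gamma$, then $\Gamma$ cuts $C$ into two *regions*, one for each site. Otherwise the two level arcs $\rho=\delta(v)$ cut $C$ into three regions, with $f=v$ in the middle one. Call the cutting arcs *seams*. Let $d_C$ denote the least duration of an $f$-curve within $C$. We parametrize portals by travel time.

**Lemma A.4 (Cells).**

*(a) A segment of a portal is the unique fastest $f$-curve between its ends.*

*(b) For portals $e,e'$ of $C$, the function $d_C$ is convex on $e\times e'$.*

*(c) If $x_1,x_2,y_2,y_1$ lie in this cyclic order on $\partial C$, then*
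$$d_C(x_1,y_1)+d_C(x_2,y_2)\le d_C(x_1,y_2)+d_C(x_2,y_1).$$

*(d) A fastest curve within $C$ consists of $O(1)$ pieces. Each is an arc of a seam, or lies in one region and solves the geodesic equation of that region.*

*Proof:* (a) An $f$-curve from $p$ to $q$ takes time at least $\big|\int_{\rho(p)}^{\rho(q)}d\rho/\varphi(\rho)\big|$. Equality forces its Euclidean length to be $|\rho(p)-\rho(q)|$. For two points of a spoke, this is $|p-q|$.

(b) This follows from (a) and (T1).

(c) Fastest curves from $x_1$ to $y_2$ and from $x_2$ to $y_1$ must meet. Exchange their tails.

(d) Consider a boundary arc of a region, with inward normal $\nu$ and Euclidean curvature $\kappa$ toward $\nu$. Its geodesic curvature in the metric $d\ell/f$ is $f\kappa+\partial_\nu f$.

Suppose the arc is a seam and the region belongs to a site. Let $\alpha$ be the angle between the seam and the spokes, so that $\partial_\nu f=-\sin\alpha/c_1$. We have $\kappa\le\sin\alpha/\rho$ in every case: $\kappa=0$ for a line, $\kappa=\pm\sin\alpha/(2\rho)$ for a parabola, and $\kappa=1/\rho$ with $\alpha=\pi/2$ for a level circle. Since $f=(\rho-c_0)/c_1$, the geodesic curvature is negative. Seen from the region where $f=v$, a seam has $\kappa\le0$ and $\partial_\nu f=0$.

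Each seam is thus concave from both sides, and the Gaussian curvature on both sides is nonpositive. In Fermi coordinates, projection onto the seam does not increase lengths nearby. So each seam is a local geodesic of $C$, and hence a geodesic.

By uniqueness, a fastest curve meets each seam and each portal in a connected set. The remaining $O(1)$ subarcs lie in single regions. The same formula shows that the floors are strictly convex, so they do not constrain these subarcs. □

**Starts and finishes.** Since $s$ lies on a portal, no cell contains all of $\Sigma_s$. So the closure $\beta$ of each component of $\Sigma_s\cap\operatorname{int}C$ is an arc that cuts $C$ into two discs. Let $C^+$ be the disc on the side of $\beta$ facing away from $A_s$. For each portal $e$ of $C$ and each component $J$ of $e\cap C^+$, define
$$\psi(y)=\min_{x\in\beta,\ y'\in J}\ \big[f(x)/a+d_C(x,y')+d_C(y',y)\big]\qquad(y\in e).$$
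For each point $x\in\Sigma_s\cap e$, define also $\psi(y)=f(x)/a+d_C(x,y)$ on $e$. There are $O(1)$ such points, because the equation $4a^2|x-s|^2=f(x)^4$ cannot hold along a segment of a spoke: its two sides would be polynomials of different degrees.

We call these $O(n)$ functions *starts*. *Finishes* $\chi$ are defined in the same way from $\Sigma_g$.

**Lemma A.5.** *Starts and finishes are convex and 1-Lipschitz on their portals.*

*Proof:* The Lipschitz bound is clear, as is convexity for a start defined by a point. For a start defined by $\beta$, take the sector swept out by the segments from $s$ to $\beta$, with metric $d\ell/r_s$. Glue it along $\beta$ to $C^+$, with metric $d\ell/f$, and call the resulting disc $Z$.

Near an interior point of $\beta$, the metric of $Z$ is $d\ell/\min\{f,r_s\}$. So $Z$ is CAT(0) by (T1). The segment $J$ is a geodesic of $Z$, by Lemma A.4(a) and because $r_s\le f$ on the sector. Hence $d_Z(s,\cdot)$ is convex on $J$.

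The function equal to $r_s/a$ on the sector and to $f/a$ on $C^+$ is 1-Lipschitz on $Z$, by (3). Therefore $d_Z(s,x)=f(x)/a$ for $x\in\beta$. It follows that, for $y'\in J$,
$$d_Z(s,y')=\min_{x\in\beta}\big[f(x)/a+d_{C^+}(x,y')\big].$$
The minimum is unchanged if we use $d_C$ in place of $d_{C^+}$: by (3), nothing is lost by moving $x$ to the last point of the path on $\beta$. Thus $\psi$ is the infimal convolution of a convex function with the distance along $e$, and so is convex. □

A *route* with $k\ge0$ legs is a sequence $\sigma=(\psi,e_0,C_1,e_1,\dots,C_k,e_k)$. Here $\psi$ is a start on $e_0$, the portals $e_{i-1}$ and $e_i$ are distinct portals of $C_i$, and consecutive cells are distinct. For $y\in e_k$, put
$$D_\sigma(y)=\min\Big\{\psi(y_0)+\sum_{i=1}^kd_{C_i}(y_{i-1},y_i)\ :\ y_i\in e_i,\ y_k=y\Big\}.$$
This function is 1-Lipschitz, and the expression being minimized is convex. The *candidates* are the numbers
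$$\min_{y\in e_k}\big[D_\sigma(y)+\chi(y)\big]\qquad\text{and}\qquad\min_{x\in\Sigma_s\cap C,\ y\in\Sigma_g\cap C}\big[f(x)/a+d_C(x,y)+f(y)/a\big],\tag{4}$$
where $\chi$ is a finish on $e_k$ and $C$ is a cell.

**Lemma A.6.** *Every candidate is at least $T^*$. Suppose that $T^*<\infty$ and that the midpoint of $sg$ is not in $A_s$. Then $T^*$ equals a candidate of the second kind, or a candidate of the first kind with $O(n)$ legs. In particular $T^*\le K$.*

*Proof:* The first claim follows from Lemma A.3(b) and Theorem 1.

Consider the middle part of an optimal solution. If it meets no portal, it lies in one cell and gives a candidate of the second kind.

Otherwise, let $y_0$ be its first point on a portal. Either $y_0\in\Sigma_s$, or the middle part begins on some $\beta$ and stays in $C^+$ until $y_0$, since it avoids $A_s$. In both cases the time of arrival at $y_0$ is at least $\psi(y_0)$ for some start $\psi$. The last point on a portal is treated symmetrically.

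By Lemma A.4(a), the curve meets each portal in a connected set. So between these two points it splits into $O(n)$ legs, each within one cell and with its ends on portals of that cell. At nodes of the medial axis, insert legs of length zero so that consecutive legs share a portal. Each node is visited at most once, so this adds $O(n)$ legs.

Now merge consecutive legs in the same cell. Absorb any leg with both ends on the same portal into the next leg, or into the finish. Neither operation increases the cost, and repeating them yields a route. The bound on $T^*$ follows because $f\ge1/K$ in every cell. □

**Lemma A.7 (Evaluation).** *The following can be computed to within $2^{-b}$ in time polynomial in $L$ and $b$: the distance $d_C$ between points on portals, the values of starts and finishes, and the candidates of the second kind. One also obtains an $f$-curve in $C$ that realizes the value to within $2^{-b}$. Its position at any time can be found to within $2^{-b}$ in polynomial time.*

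*Proof:* By Lemma A.4(d), each quantity is a minimum over $O(1)$ junction points and pieces. We describe the pieces using $O(1)$ real variables.

The duration of a seam arc is the integral of a fixed rational function of $u$ and $\sqrt{1+u^2}$, for a suitable parameter $u$. It is therefore expressed by algebraic functions, $\log$ and $\arctan$. Where $f=v$, geodesics are segments. In the region of an edge the metric is hyperbolic, geodesics are circular arcs or segments, and durations are logarithms of algebraic functions. In these cases, containment in the region is a first-order condition.

In the region of a vertex, use polar coordinates about the vertex. The region has the form
$$\theta_1\le\theta\le\theta_2,\qquad c_0+\mu\le r\le R(\theta),$$
where $R$ describes a line, parabola or circle and is $K$-Lipschitz. Let $\omega$ be the angle between a geodesic and the outward radial direction. The quantity $\lambda=r\sin\omega/(r-c_0)$ is constant, by Clairaut's relation. For $\lambda>0$, up to reflection and additive constants,
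$$r=\frac{\lambda c_0}{\lambda-\sin\omega},\qquad\theta=\lambda I-\omega,\qquad t=c_1\Big(I+\log\tan\frac\omega2\Big),\qquad I=\int\frac{d\omega}{\lambda-\sin\omega}.$$
For $\lambda\ne1$, the integral $I$ is $|\lambda^2-1|^{-1/2}$ times a logarithm or an arctangent of an algebraic function of $\lambda$ and $\tan(\omega/2)$.

Let $\eta=2^{-b}/K$. An arc with $\lambda<\eta$ is within $K\eta$ of a radial segment, in position and in duration. If $|\lambda-1|<\eta$, then changing $\lambda$ to $1+\eta$ changes $r$, $\theta$ and $t$ by at most $K\eta$, because $\lambda-\sin\omega\ge1/K$. So we may use only radial segments and arcs with $\lambda\ge\eta$ and $|\lambda-1|\ge\eta$. In return, we let these pieces leave the region, and miss their junction points, by $K\eta$.

This tolerance is harmless. Given such a piece, clamp $\theta$ to $[\theta_1,\theta_2]$ and replace $r$ by $\max\{c_0+\mu,\ r-K\eta\}$. The new curve lies in the region. It becomes an $f$-curve when slowed by a factor $1+K\eta$, and short radial and circular arcs join it to the junction points. The duration grows by at most $K\eta$.

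All coefficients and arguments of $\log$ and $\arctan$ above are bounded by $2^{O(L+b)}$. The arguments of $\log$ are also bounded below by $2^{-O(L+b)}$. On such ranges, both functions are approximated to within $2^{-O(L+b)}$ by Taylor polynomials of degree $O(L+b)$ on $O(L+b)$ geometrically growing intervals.

Substitute these approximations. The assertion that some choice of pieces has cost at most a given number becomes a sentence of polynomial size in $O(1)$ variables. By (T2), binary search finds the minimum and the parameters that attain it. Positions at given times are found by bisection along each piece. □

**Lemma A.8 (The Window Lemma).** *Suppose the midpoint of $sg$ is not in $A_s$. In time polynomial in $n$, $L$ and $b$, one can either report that $T^*=\infty$ or find a candidate of value at most $T^*+2^{-b}$, together with a curve that realizes it to within $2^{-b}$.*

*Proof:* We begin with a search procedure. Let $G_1,\dots,G_m$ be functions on an ordered set of $M$ points. Suppose each can be evaluated to within $\eta$, and that $G_i-G_j$ is nondecreasing whenever $i<j$. We can then split the set into consecutive, possibly empty, intervals $J_1,\dots,J_m$ such that
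$$G_j\le\min_iG_i+2\eta\lceil\log_2m\rceil\quad\text{on }J_j.\tag{5}$$

To do so, note that $H=\min_{i\le m/2}G_i-\min_{j>m/2}G_j$ is nondecreasing. Binary search on its approximate sign finds a cut with $H\le2\eta$ on the left and $H\ge-2\eta$ on the right. Recurse with the first half of the functions on the left and the second half on the right. The number of evaluations is polynomial in $m$ and $\log M$.

Now place on each portal a grid of spacing at most $\eta$ in travel time. Grid points are addressed by their indices and are never listed. Fix a start $\psi$. A *directed portal* is a portal together with the adjacent cell that is to be entered next. On it, let $V_k$ be the minimum of $D_\sigma$ over all routes from $\psi$ with $k$ legs that arrive in that direction. For $k=0$, both directions are allowed.

A *window* is a run of consecutive grid points, labeled by a route. At stage $k$ we maintain, on every directed portal where $V_k$ is finite, a partition of the grid into windows. Each label $\sigma$ satisfies $D_\sigma\le V_k+E_k$ on its window. Stage $0$ has two windows, and $E_0=0$.

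To advance through a cell $C$, consider a window that enters $C$, with label $\sigma$ and convex hull $I$. Define
$$G(y)=\min_{x\in I}\big[D_\sigma(x)+d_C(x,y)\big]$$
on the other portals of $C$. By Lemmas A.4(b), A.5 and A.7, and by (T3), $G$ can be evaluated to within $\eta$ in polynomial time. Suppose the windows lie in order on one arc of $\partial C$, and $y$ ranges in the opposite direction over the complementary arc. Then Lemma A.4(c) says that the differences of their functions $G$ are nondecreasing.

We apply the search procedure twice.

1. Take an entering portal with $m$ windows. Apply the procedure on the concatenated grids of the other portals of $C$, of which there are at most three. Keep a window for an exit portal only if its interval meets the grid of that portal. At most $m+2$ pairs of a window and an exit portal are kept.
2. For each exit portal, apply the procedure to all windows kept for it. The nonempty intervals are its new windows. Each label is extended by the leg through $C$.

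The total number of windows grows by at most two for each directed portal. Over $O(n)$ stages it therefore remains $O(n^2)$.

The extended label $\sigma'$ satisfies $D_{\sigma'}\le G$. Moving the entry point of a leg to the grid costs at most $2\eta$, since $V_k$ and $d_C$ are 1-Lipschitz. Together with (5), this gives $E_{k+1}=E_k+O(\eta\log n)$.

Run $O(n)$ stages for each start. Use (T3) to evaluate the first expression in (4) for every label produced and every finish on its last portal. Evaluate the candidates of the second kind as well. By Lemma A.6, the best value is at most $T^*+O(\eta n\log n)$, and if there is no candidate then $T^*=\infty$. Choose $\eta$ accordingly. Lemma A.7 supplies the curve. □

**Lemma A.9 (The Smoothing Lemma).** *Let $z$ be an $F_T$-curve from $s$ to $g$, with clearance at least $c_0+\mu$ and with $T\le T^*+\eta$. Extend it by constants outside $[0,T]$. If $0<\eta\le\tau\le1/K$, then for all $t$,*
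$$|z(t+\tau)-2z(t)+z(t-\tau)|\le a\tau^2+K\sqrt\eta.$$

*Proof:* Let $\tilde z$ be the $\tilde f$-curve obtained from $z$ by Lemma A.2. Its duration is at least $T^*$, so the two replacements save at most $\eta$.

We first show that $|z-\tilde z|\le K\sqrt\eta$ at all times. For $t\le t_1$, the point $z(t)$ lies within $R_1=at^2/2$ of $s$, and within $R_2=a(t_1^2-t^2)/2$ of $z(t_1)$. The sum $R_1+R_2$ exceeds $|z(t_1)-s|$ by at most $\Delta=at_1\eta$. Hence $z(t)$ is within $\Delta+\sqrt{2R_1\Delta}$ of the point at distance $R_1$ along the ray of the dash. The brake is symmetric, and the remaining differences are time shifts of at most $\eta$. It now suffices to prove the lemma for $\tilde z$.

If $[t-\tau,t+\tau]$ lies before the end of the dash or after the beginning of the brake, the second difference is at most $a\tau^2$. Otherwise this interval meets the middle part, junctions included. There we have
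$$\tilde f\ge\min\{\mu/c_1,\sqrt{a|s-g|}\}.$$
Indeed, at each such point either $\tilde f=f$ or $\tilde f=r_s=r_g$. Since $\tilde f^2$ is $2a$-Lipschitz and $\tau$ is small, $\tilde f$ is positive on the closed Euclidean disc $U$ of radius $4v\tau$ about $\tilde z(t)$. By (T1), $U$ is CAT(0) in the metric $d\ell/\tilde f$.

Let $p=\tilde z(t-\tau)$ and $q=\tilde z(t+\tau)$. Then $d_U(p,q)\ge2\tau-\eta$, since otherwise $\tilde z$ could be shortened below $T^*$. Lemma A.1 gives an $\tilde f$-curve $\gamma$ on $[-\tau,\tau]$ from $p$ to $q$ whose velocity is $a$-Lipschitz. It stays in $U$.

Let $m$ be the geodesic midpoint of $p$ and $q$, and let $y$ be either $\tilde z(t)$ or $\gamma(0)$. The CAT(0) inequality gives
$$d_U(y,m)^2\le\tfrac12d_U(y,p)^2+\tfrac12d_U(y,q)^2-\tfrac14d_U(p,q)^2\le\tau^2-(\tau-\eta/2)^2\le\tau\eta.$$
Therefore $|\tilde z(t)-\gamma(0)|\le2v\sqrt{\tau\eta}$. Since $|q-2\gamma(0)+p|\le a\tau^2$, the lemma follows. □

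**Proof of Theorem 3.** We may assume that $\epsilon$ is a power of two. Let $K'=2^{O(L)}$ be a sufficiently large power of two, and put $\tau=\epsilon/K'$ and $\sqrt\eta=\epsilon\tau^2/K'$.

By Lemmas A.3 and A.8, we either report that there is no solution or obtain a curve $z$ as in Lemma A.9. Choose an integer $M$ with $T\le M\tau\le T+2\tau$. Put $z_k=s$ for $k\le0$ and $z_k=g$ for $k\ge M$. For other $k$, let $z_k$ be the rational approximation to $z(k\tau)$, with error at most $\sqrt\eta$, given by a fixed deterministic evaluation procedure.

Let $y$ be the quadratic spline with
$$y\big((k+\tfrac12)\tau\big)=\frac{z_k+z_{k+1}}2,\qquad \dot y\big((k+\tfrac12)\tau\big)=\frac{z_{k+1}-z_k}{\tau}.$$
It leaves $s$ from rest and reaches $g$ at rest, in time $(M+1)\tau$. On the step centered at $k\tau$, its acceleration is $(z_{k+1}-2z_k+z_{k-1})/\tau^2$. By Lemma A.9, this has norm at most $a+K\sqrt\eta/\tau^2\le(1+\epsilon/4)a$.

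On the same step, $\dot y$ is a convex combination of two difference quotients, and $y$ is within $K\tau$ of $z(k\tau)$. Since $f$ is $(1/c_1)$-Lipschitz,
$$|\dot y|\le f(z(k\tau))+K\tau,\qquad f(y)\ge f(z(k\tau))-K\tau.$$
As $f(z(k\tau))\ge\mu/c_1$, it follows that $|\dot y|\le(1+\epsilon/4)f(y)$.

Slowing $y$ by the factor $1+\epsilon/4$ therefore gives a solution. Its duration is at most $(1+\epsilon/4)(T^*+\eta+3\tau)$. This is at most $(1+\epsilon)T^*$, because $T^*\ge2\sqrt{|s-g|/a}\ge1/K$.

The state and acceleration at any time depend on three samples $z_k$, each computable in polynomial time. All precisions used have $O(L+\log(1/\epsilon))$ bits. □

**Proof of Corollary 4.** Take $c_1=1$, let $v$ exceed the diameter of the free space, and let $a\ge v$. For $c_0=c$, write $d_c$ for the least duration of an $f$-curve from $s$ to $g$. The required optimum is $d_0=\lim_{c\to0}d_c$, which satisfies $d_0\ge|s-g|/v$. We may assume it is finite.

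Let $m\ge1/K$ be a rational lower bound for $\rho(s)$, $\rho(g)$ and all positive half-widths. For $0<c'<m$, Lemmas A.1 and A.3(d) give a fastest curve for $c_0=c'$ whose clearance is at least $m$. For $c'<c<m$, this curve shows that $d_c\le d_{c'}/(1-c/m)$. Letting $c'\to0$, we obtain $d_c\le d_0/(1-c/m)$.

Now take $c_0=\epsilon m/4$ and $a=K/\epsilon$, with $K$ large. The sets $A_s$ and $A_g$ are then disjoint, so Lemma A.3(b) gives $T^*\le d_{c_0}+2v/a\le(1+O(\epsilon))d_0$. Since $f\le\rho$, the cost $\int d\ell/\rho$ of any solution is at most its duration. The new parameters have $O(L+\log(1/\epsilon))$ bits. Apply Theorem 3 and rescale $\epsilon$. □

## B References

[AFS] Agarwal, P. K., Fox, K., and Salzman, O. *An Efficient Algorithm for Computing High-Quality Paths amid Polygonal Obstacles,* ACM Trans. Algorithms 14 (2018); arXiv:1706.02939.

[AKMSW] Aggarwal, A., Klawe, M., Moran, S., Shor, P., and Wilber, R. *Geometric Applications of a Matrix-Searching Algorithm,* Algorithmica 2 (1987).

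[BH] Bridson, M., and Haefliger, A. *Metric Spaces of Non-Positive Curvature,* Springer (1999).

[CH] Chen, J., and Han, Y. *Shortest Paths on a Polyhedron,* Symposium on Computational Geometry (1990).

[CRR] Canny, J., Rege, A., and Reif, J. *An Exact Algorithm for Kinodynamic Planning in the Plane,* Discrete Comput. Geom. 6 (1991).

[DX1] Donald, B., and Xavier, P. *A Provably Good Approximation Algorithm for Optimal-Time Trajectory Planning,* Cornell TR 88-947 (1988).

[DX2] Donald, B., and Xavier, P. *Provably Good Approximation Algorithms for Optimal Kinodynamic Planning: Robots with Decoupled Dynamics Bounds,* Algorithmica 14 (1995).

[DXCR] Donald, B., Xavier, P., Canny, J., and Reif, J. *Kinodynamic Motion Planning,* J. ACM 40 (1993).

[FBT] Fox, D., Burgard, W., and Thrun, S. *The Dynamic Window Approach to Collision Avoidance,* IEEE Robotics and Automation Magazine 4 (1997).

[GLS] Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization,* Springer (1988).

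[HM] Herron, D., and Martin, G. *Subharmonic Functions, Conformal Metrics, and CAT(0),* arXiv:2011.14456 (2020).

[Hol] Hollerbach, J. M. *Dynamic Scaling of Manipulator Trajectories,* MIT A.I. Memo 700 (1983).

[LW] Lytchak, A., and Wenger, S. *Isoperimetric Characterization of Upper Curvature Bounds,* Acta Math. 221 (2018). Numbering as in arXiv:1611.05261.

[Mar] Martin, G. *Quasiconformal and Bi-Lipschitz Homeomorphisms, Uniform Domains and the Quasihyperbolic Metric,* Trans. AMS 292 (1985).

[MGP] Mitsch, S., Ghorbal, K., and Platzer, A. *On Provably Safe Obstacle Avoidance for Autonomous Robotic Ground Vehicles,* Robotics: Science and Systems (2013).

[MP] Mitchell, J., and Papadimitriou, C. *The Weighted Region Problem,* J. ACM 38 (1991).

[PBGM] Pontryagin, L., Boltyanskii, V., Gamkrelidze, R., and Mishchenko, E. *The Mathematical Theory of Optimal Processes,* Interscience (1962).

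[Ren] Renegar, J. *On the Computational Complexity and Geometry of the First-Order Theory of the Reals,* J. Symbolic Comput. 13 (1992).

[RT] Reif, J., and Tate, S. *Approximate Kinodynamic Planning Using $L_2$-Norm Dynamic Bounds,* Computers Math. Applic. 27 (1994).

[RW] Reif, J., and Wang, H. *Nonuniform Discretization for Kinodynamic Motion Planning and Its Applications,* SIAM J. Comput. 30 (2000).

[VGGM] Valero-Gómez, A., Gómez, J., Garrido, S., and Moreno, L. *The Path to Efficiency: Fast Marching Method for Safer, More Efficient Mobile Robot Trajectories,* IEEE Robotics and Automation Magazine 20 (2013).

[WBH] Wein, R., van den Berg, J., and Halperin, D. *Planning High-Quality Paths and Corridors amidst Obstacles,* Int. J. Robotics Research 27 (2008).
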